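# A Spectral Law for the Running Cost of Stochastic Gradient Methods in High-Dimensional Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterate averaging lets stochastic gradient descent (SGD) report an estimate almost as accurate as the empirical risk minimizer (ERM), but the points at which gradients are taken can be far worse. We determine how good those points can be, as a function of the spectrum. The setting is Gaussian least squares regression with mini-batch gradient feedback, batch size proportional to the dimension, unknown covariance eigenvectors, and dimension tending to infinity before the number of rounds. Let $\rho$ be the least asymptotic ratio, over all algorithms, between the cumulative error of the query points and that of the ERM. Let $p$ be the limiting density of the square roots of the covariance eigenvalues, scaled to have support $[1,S]$ with $S\ge2$. If $p$ varies by a bounded factor over each octave, we prove
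$$\rho\asymp\Big(\int\sqrt{p}\Big)^2,$$
with constants independent of the condition number. The upper bound feeds a mixture of weighted averages back into SGD. The lower bound rests on a conservation law for all time-varying linear methods. For truncated power-law spectra $\lambda_i\propto i^{-a}$, the ratio is bounded uniformly in the condition number exactly when $a<2$. For a Marchenko–Pastur spectrum with condition number $\kappa$, it equals $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$.

***Index Terms*** — Stochastic gradient descent, weighted averaging, empirical risk minimizer, regret, lower bounds.

## I. Introduction

Cohen, Nedić and Srikant [1] assess a streaming least squares method by the asymptotic ratio between its error and that of the ERM. They run projected SGD with steps of order $1/k$ and average the iterates with linearly increasing weights. For isotropic covariates they bound the ratio by $4$, and in a scalar case by $4/3$.

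Their average is a byproduct: gradients are taken at the unaveraged iterates, which are less accurate in their experiments. This is harmless when only a final answer matters. In feedback optimization and sequential experimentation, however, a gradient is measured at the parameter in use, so every query point incurs its loss.

We therefore ask the question of [1] about the query points. What ratio to the ERM can they attain, and which averaging weights attain it when the average is fed back? The condition number alone does not determine the answer.

### A. Main Results

We use the high-dimensional Gaussian model of Section II. Write the covariance eigenvalues as $s^2$, with $s\in[1,S]$, and let $p$ be the limiting density of $s$.

i) **A conservation law** (Theorem 2). Consider a method whose queries are linear combinations of past gradients, with arbitrary time-varying scalar coefficients. Suppose the initial error contributes $n^{o(1)}$ to its cumulative cost over $n$ rounds, uniformly over the spectrum. Then its ratio $\phi(s)$ to the ERM at curvature $s^2$ satisfies
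$$\int_1^S \frac{ds}{\phi(s)}\le 250+o(1).$$
The right side does not depend on $S$. All curvatures thus share one fixed budget of efficiency.

ii) **Achievability** (Theorem 1). Suppose a profile $\phi$ varies by a bounded factor per octave and satisfies $\int ds/\phi\le1$. It is then attained, up to a constant factor, by feeding $O(\log S)$ weighted averages back into SGD.

iii) **The spectral law** (Theorem 3). If $p$ varies by a bounded factor per octave, the optimal ratio over all algorithms has order
$$\mathcal L(p)=\Big(\int_1^S\sqrt{p(s)}\,ds\Big)^2 .$$
This is the exponential of the Rényi entropy of order $1/2$ of $p$. The lower bound allows randomization, nonlinear updates, unlimited memory and knowledge of the eigenvalues.

iv) **An exact case** (Theorem 4). For Marchenko–Pastur spectra we find the optimal ratio exactly. A single fed-back uniform average attains it.

### B. Related Work

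Efficiency of a *reported* estimate is well understood [1]–[5]. The query points behave differently. SGD with steps $c/k$ inflates the variance at curvature $\lambda$ by $c^2\lambda^2/(2c\lambda-1)$ [6]; see also [7]. Ge et al. [8] show that, on some instance, plain SGD with any stable schedule is infinitely often worse than the ERM by a factor of order $\kappa/\log\kappa$. These lower bounds concern SGD and do not cover general algorithms.

Lai and Robbins [9] studied the cumulative cost of stochastic approximation. In fixed dimension the Hessian can be learned and the iterates become efficient [9], [10]. A limit in which the dimension grows is therefore needed for a lower bound such as ours. Worst-case logarithmic regret bounds are given in [11]. Pan et al. [12] adapt step sizes to the spectrum for one final iterate at a known horizon, using a square-root allocation over dyadic bands. We use an allocation of the same kind for a different resource.

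Feedback of averages is a form of momentum [13]. Interpolating between an iterate and its average is the idea of Schedule-Free SGD [14]. Polynomially weighted averages appear in [15], and mixtures of momenta in [16]. Yarotsky [17] designs stationary methods with long memory through complex contours. Mohammadi et al. [18] prove trade-offs between speed and noise amplification for two-step momentum methods. The parameter in Theorem 4 is Polyak's momentum, which also arises for noiseless Marchenko–Pastur problems [19].

Our proofs use two classical devices of Carleman, a resolvent inequality [20] and a differential inequality [21]. The reduction to linear methods by a random rotation follows a standard idea in oracle complexity [22], [23]. We prove the versions we need. To our knowledge, the conservation law, the spectral law and the exact value in Theorem 4 are new.

### C. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|e\|_R^2=e^TRe$. The all-ones vector is $\mathbf 1$. A positive measurable function $\phi$ on $[1,S]$ is *$D$-regular* if $\phi(s)\le D\phi(s')$ whenever $1/4\le s/s'\le4$.

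## II. Problem Statement

Let $x\sim N(0,R)$ in $\mathbb R^d$ and $y=x^T\omega^*+v$, where $v\sim N(0,\sigma^2)$ is independent of $x$. The excess squared loss of a point $u$ is $\|u-\omega^*\|_R^2$.

In round $k$, an algorithm chooses $u_k$ as a measurable function of $g_1,\dots,g_{k-1}$ and independent randomness. It then observes only
$$g_k=\frac1B\sum_{i=1}^B x_{k,i}\,(x_{k,i}^Tu_k-y_{k,i}),$$
computed from $B$ fresh samples. Put $e_k=u_k-\omega^*$. Given the past, $g_k$ has mean $Re_k$ and covariance
$$\frac{(\sigma^2+\|e_k\|_R^2)R+Re_ke_k^TR}{B}\preceq\frac{\sigma^2+2\|e_k\|_R^2}{B}\,R. \tag{1}$$

Fix $\sigma,r_0>0$ and $S>1$, and put $\kappa=S^2$. We assume the following as $d\to\infty$.

- $R=O\Lambda O^T$, with $O$ orthogonal, $\Lambda=\operatorname{diag}(\lambda_i)$, $\lambda_i=s_i^2$ and $s_i\in[1,S]$. The empirical law of the $s_i$ converges weakly to a density $p$.
- $\sigma^2d/B\to\tau^2\in(0,\infty)$.
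- $\|\omega^*\|\le r_0$. The algorithm knows everything except $O$ and $\omega^*$.

The ERM based on $kB>d+1$ samples has expected excess loss $\sigma^2d/(kB-d-1)$. Its cumulative loss therefore grows as $\tau^2\log n$. Define
$$\mathcal R_{n,d}=\inf_{\text{algorithms}}\ \sup_{O,\,\omega^*}\ E\sum_{k=1}^n\|e_k\|_R^2,\qquad \underline\rho=\liminf_{n\to\infty}\liminf_{d\to\infty}\frac{\mathcal R_{n,d}}{\tau^2\log n},$$
and define $\overline\rho$ in the same way with upper limits.

## III. Stochastic Gradient Descent with Fed-Back Averages

The algorithm, called SGD-FA, has a gain $c>0$, exponents $q_0,\dots,q_J\ge1$, and nonnegative weights $\beta_*,\beta_0,\dots,\beta_J$ that sum to one. Fix $\gamma\ge\max_jq_j$, start all vectors at zero, and iterate
$$
\begin{aligned}
u_k&=\beta_*\omega_k+\sum_j\beta_j\bar\omega_k^{(j)},\\
\omega_{k+1}&=\omega_k-\frac{c}{k+\gamma}\,g_k,\\
\bar\omega_{k+1}^{(j)}&=\bar\omega_k^{(j)}+\frac{q_j}{k+\gamma}\big(\omega_k-\bar\omega_k^{(j)}\big).
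\end{aligned}
$$
The $j$th average gives $\omega_i$ a weight growing like $i^{q_j-1}$. The choice $q_j=2$ corresponds to the linear weights of [1].

We associate with the algorithm the functions
$$C(z)=\frac cz\Big(\beta_*+\sum_j\frac{\beta_jq_j}{z+q_j}\Big),\qquad T_\lambda(z)=\frac{\lambda C(z)}{1+\lambda C(z)}.$$
The algorithm is *stable* if $1+\lambda C$ has no zero in $\operatorname{Re}z\ge-1/2$ for any $\lambda\in[1,\kappa]$. Its *profile* is then
$$\rho_C(\lambda)=\frac1{2\pi}\int_{\mathbb R}\big|T_\lambda(-\tfrac12+it)\big|^2dt .$$

### A. Implementation and Complexity Discussion

For $S\ge2$, choose $J$ with $2^{J+1}\le S<2^{J+2}$. Let $I_j=[2^j,2^{j+1})$ for $j<J$, and $I_J=[2^J,S]$. Given positive numbers $a_j$ with $\sum_j a_j=1$ and $a_0\ge1/2$, set
$$q_j=2^{j+1},\qquad c=4\sum_j\frac{a_j}{q_j},\qquad \beta_j=\frac{4a_j}{cq_j},\qquad\beta_*=0. \tag{2}$$
The method stores $J+2=O(\log\kappa)$ vectors and uses $O(d\log\kappa)$ operations per round beyond the gradient. It does not need the horizon.

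## IV. Performance Analysis

### A. Achievable profiles

**Lemma 1.** *If SGD-FA is stable, then $\rho_C$ is continuous on $[1,\kappa]$. For every $\delta>0$,*
$$E\sum_{k=1}^n\|e_k\|_R^2\le\frac{\sigma^2}{B}\sum_{i=1}^d\big(\rho_C(\lambda_i)+\delta\big)\log n+M,$$
*where $M$ depends only on $\delta,\kappa,\sigma,r_0$, the algorithm's parameters and an upper bound on $d/B$. In particular, $\overline\rho\le\int\rho_C(s^2)p(s)\,ds$.*

*Proof.* Let $X_{k,i}$ collect the $i$th eigen-coordinates of $\omega_k-\omega^*$ and of all $\bar\omega^{(j)}_k-\omega^*$. Put $N=k+\gamma$ and $\xi_k=g_k-Re_k$. Then
$$X_{k+1,i}=\Big(I-\frac{A_{\lambda_i}}N\Big)X_{k,i}-\frac cN\,\xi_{k,i}\,\iota .$$
Here $\iota$ is the first unit vector, $(A_\lambda X)_*=c\lambda\beta^TX$, and $(A_\lambda X)_j=q_j(X_j-X_*)$. Elimination gives
$$\det(zI+A_\lambda)=z\,(1+\lambda C(z))\prod_j(z+q_j),\qquad c\lambda\,\beta^T(zI+A_\lambda)^{-1}\iota=T_\lambda(z).$$
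The determinant is nonzero at $z=0$. By stability, every eigenvalue of $\tilde A_\lambda=A_\lambda-I/2$ therefore has positive real part.

For $\eta\ge0$, let $P_\lambda\succeq0$ solve
$$\tilde A_\lambda^TP_\lambda+P_\lambda\tilde A_\lambda=\beta\beta^T+\eta I .$$
The solution is continuous in $(\lambda,\eta)$. At $\eta=0$, Plancherel's theorem gives $c^2\lambda^2\iota^TP_\lambda\iota=\rho_C(\lambda)$. Fix $\eta>0$ so small that this quantity is at most $\rho_C(\lambda)+\delta$ on $[1,\kappa]$. Uniformly in $\lambda$,
$$(N+1)\Big(I-\frac{A_\lambda}N\Big)^TP_\lambda\Big(I-\frac{A_\lambda}N\Big)=NP_\lambda-\beta\beta^T-\eta I+O(1/N).$$

Define
$$W_k=N\sum_i\lambda_iE[X_{k,i}^TP_{\lambda_i}X_{k,i}],\quad Q_k=\sum_i\lambda_iE\|X_{k,i}\|^2,\quad \Gamma=\frac1B\sum_i(\rho_C(\lambda_i)+\delta).$$
Since $E\|e_k\|_R^2\le Q_k$, inequality (1) yields
$$W_{k+1}\le W_k-E\|e_k\|_R^2-\big(\eta-O(1/N)\big)Q_k+\frac{N+1}{N^2}\,\Gamma\,(\sigma^2+2Q_k).$$
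The total coefficient of $Q_k$ is negative after a bounded number of rounds. During those rounds $Q_k$ stays bounded, again by (1). Summing over the remaining rounds proves the claim. ∎

**Lemma 2.** *The choice (2) is stable, and $\rho_C(s^2)\le70\cdot2^j/a_j$ for $s\in I_j$.*

*Proof.* Here $C(z)=4\sum_ja_j/[z(z+q_j)]$. We have
$$\operatorname{Im}\frac1{z(z+q)}=-\frac{(2\operatorname{Re}z+q)\operatorname{Im}z}{|z(z+q)|^2}. \tag{3}$$
Thus, in $\operatorname{Re}z\ge-1/2$, the function $C$ is real only at real points. It is positive for $z>0$. On $[-1/2,0)$ all its terms are negative, and the term $j=0$ alone gives $C\le-8/3$. This proves stability, and also $T_\lambda(-1/2)\le8/5$.

Put $Y(z)=\sum_ja_j/(z+q_j)$ and $G=z/Y$. For $\lambda=s^2$ we have $T_\lambda=4s^2/(4s^2+G)$. From now on let $z=-1/2+it$.

The rational function $T_\lambda$ is analytic in the closed half-plane and vanishes at infinity. Cauchy's formula gives $\pi T_\lambda(-1/2)=-\int t^{-1}\operatorname{Im}T_\lambda\,dt$. Since $-\operatorname{Im}T_\lambda=|T_\lambda|^2\operatorname{Im}G/(4s^2)$,
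$$\int|T_\lambda|^2\,\frac{\operatorname{Im}G}{t}\,dt\le\frac{32\pi}{5}s^2 . \tag{4}$$
By (3), the weight in this integral is positive:
$$\frac{\operatorname{Im}G}{t}=\frac1{|Y|^2}\sum_l\frac{a_l(q_l-1)}{|z+q_l|^2}.$$

Let $w=|z+2|$. The terms of $Y$ lie in one closed quadrant, so $1/(2w)\le|Y|\le1/w$.

Where $w\le s$, we have $|G|\le2w^2\le2s^2$ and hence $|T_\lambda|\le2$. This set has length at most $2s$, so it contributes at most $4s/\pi$ to $\rho_C$.

Where $w>s$, the bound $|z+q_j|^2\le w^2+q_j^2$ gives
$$\frac{\operatorname{Im}G}{t}\ge\frac{a_jq_j}2\cdot\frac{s^2}{s^2+q_j^2}.$$
By (4), this set contributes at most $\frac{32}5(s^2+q_j^2)/(a_jq_j)$.

For $s\le2^{j+2}$, the two contributions are at most $6\cdot2^j$ and $64\cdot2^j/a_j$. ∎

**Theorem 1.** *Let $S\ge2$, and let $\phi$ be $D$-regular with $\int_1^Sds/\phi(s)\le1$. Use (2) with*
$$a_j=\frac12\int_{I_j}\frac{ds}{\phi(s)}\quad(j\ge1),\qquad a_0=1-\sum_{j\ge1}a_j .$$
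*Then $\rho_C(s^2)\le140\,D\,\phi(s)$ for all $s\in[1,S]$.*

*Proof.* We have $a_0\ge1/2$, and $a_j\ge\frac12\int_{I_j}ds/\phi$ for every $j$. Since $|I_j|\ge2^j$, it follows that $a_j\ge2^j/(2D\phi(s))$ for $s\in I_j$. Apply Lemma 2. ∎

*Remark 1.* These upper bounds use only the conditional mean and the covariance bound (1). They also hold for fixed $d$ and $B=1$, the sampling scheme of [1].

### B. A conservation law

A linear method over $n$ rounds has the form $u_k=-\sum_{j<k}K_{kj}g_j$, with $K$ a real strictly lower triangular $n\times n$ matrix. This covers all schedules of scalar step sizes, momentum, averaging and restarts. For $\lambda\in\mathbb C$, define
$$b_K(\lambda)=(I+\lambda K)^{-1}\mathbf 1,\qquad V_K(\lambda)=\|\lambda K(I+\lambda K)^{-1}\|_F^2 .$$

Consider a scalar problem with curvature $\lambda$ and additive gradient noise of unit variance. The entries of $b_K(\lambda)$ multiply the initial error, and $V_K(\lambda)=\sum_k\operatorname{Var}(\lambda u_k)$. Thus $V_K(\lambda)/\log n$ is the variance ratio to the ERM at that curvature.

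**Lemma 3.** *For all complex $z$ and $\lambda\ne0$,*
$$\log\|b_K(z)\|^2\le\log\|b_K(\lambda)\|^2+1+|z/\lambda-1|^2\,V_K(\lambda).$$

*Proof.* We have $b_K(z)=(I+A)^{-1}b_K(\lambda)$, where $A=(z-\lambda)K(I+\lambda K)^{-1}$ is strictly lower triangular. The squared singular values $t_i$ of $I+A$ have product $1$ and sum $n+\|A\|_F^2$. Hence
$$\sum_i(t_i-1-\log t_i)=\|A\|_F^2 .$$
Every summand is nonnegative, so $-\log\min_it_i\le1+\|A\|_F^2$. This is the required bound on $\log\|(I+A)^{-1}\|^2$. ∎

The next lemma improves Wirtinger's inequality for functions that vanish quadratically at the endpoints.

**Lemma 4.** *Let $f$ be smooth on $[0,2\pi]$, with $0\le f(\varphi)\le H\sin^2(\varphi/2)$ for some $H>0$. Put $N=(\frac1\pi\int f^2)^{1/2}$. Then*
$$\frac1\pi\int f'^2\ge\frac{N^2}4+\frac{4N^3}{27\pi H}.$$

*Proof.* Assume $N>0$. Write $f=\psi\sin(\varphi/2)$ and substitute $x=-2\cot(\varphi/2)$. Integration by parts gives
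$$\int\Big(f'^2-\frac{f^2}4\Big)d\varphi=\int\sin^2(\varphi/2)\,\psi_\varphi^2\,d\varphi=\int_{\mathbb R}\psi_x^2\,dx .$$

We have $\psi\le2H/|x|$, and the maximum $\psi_*$ of $\psi$ is at least $N$. Let $X=6H/\psi_*$. Then $\psi(\pm X)\le\psi_*/3$, and the maximum occurs at some $|x_0|<X$. Cauchy–Schwarz on each side of $x_0$ gives
$$\int\psi_x^2\,dx\ge\frac49\psi_*^2\Big(\frac1{X-x_0}+\frac1{X+x_0}\Big)\ge\frac{4\psi_*^3}{27H}.\qquad∎$$

**Theorem 2.** *Let $K$ be strictly lower triangular, and put $b_*=\max_{\lambda\in[1,\kappa]}\|b_K(\lambda)\|^2$. If $\ell=\log(n/b_*)-1$ is positive, then*
$$\int_1^S\frac{ds}{V_K(s^2)}\le\frac{250}{\ell}.$$

*Proof.* Put $\varrho=V_K/\ell$ and
$$U(z)=\frac{\log(\|b_K(z)\|^2/b_*)-1}{\ell}.$$
The vector $b_K$ is polynomial in $z$ and has first entry $1$. Hence $U$ is smooth and subharmonic on $\mathbb C$. Also $U(0)=1$, and Lemma 3 gives
$$U(z)\le|z/\lambda-1|^2\varrho(\lambda)\qquad(\lambda\in[1,\kappa]). \tag{5}$$
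Taking $z=0$ shows $\varrho\ge1$. The range $s\le2$ thus contributes at most $1$ to $\int ds/\varrho(s^2)$, and we may assume $S>2$.

*Step 1: circular means.* Choose a smooth, convex, nondecreasing $\Theta$ with $0\le\Theta(x)\le\max(x,0)$ and $\Theta(1)\ge0.99$. Then $\Phi=\Theta(U)$ is smooth, nonnegative and subharmonic. For $0\le r\le\kappa-1$, let
$$N(r)=\Big(\frac1\pi\int_0^{2\pi}\Phi(1+re^{i\varphi})^2d\varphi\Big)^{1/2}.$$
Using (5) with $\lambda=1+r$, we obtain
$$\Phi(1+re^{i\varphi})\le4\varrho(1+r)\sin^2(\varphi/2),\qquad N(r)\le\sqrt{12}\,\varrho(1+r). \tag{6}$$

The Poisson kernel of the disc $|z-1|<3$ at the point $0$ has mean square $5/4$. Subharmonicity and Cauchy–Schwarz therefore give
$$0.99\le\Phi(0)\le\sqrt{5/8}\,N(3). \tag{7}$$

*Step 2: a differential inequality.* Let $t=\log r$, so that $\Phi_{tt}+\Phi_{\varphi\varphi}\ge0$. Wherever $N>0$,
$$NN_{tt}+N_t^2=\frac1\pi\int(\Phi_t^2+\Phi\Phi_{tt})\,d\varphi\ge\frac1\pi\int(\Phi_t^2+\Phi_\varphi^2)\,d\varphi .$$
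Cauchy–Schwarz gives $N_t^2\le\frac1\pi\int\Phi_t^2$. Lemma 4 and (6) then yield
$$N_{tt}-\frac N4\ge\frac{N^2}{27\pi\,\varrho(1+r)}.$$

Set
$$F(r)=\sqrt r\,N(r),\qquad A(r)=\frac{F(r)}r,\qquad w(r)=\frac1{\sqrt r\,\varrho(1+r)}.$$
Since $F''=r^{-3/2}(N_{tt}-N/4)$, the last inequality and (6) become
$$w\le\frac{27\pi F''}{A^2},\qquad w\le\frac{\sqrt{12}}{rA}. \tag{8}$$

By the maximum principle, the zeros of $N$ form an initial interval containing $0$. Beyond it, $F$ is positive and convex. So $F$ is convex on $[0,\kappa-1]$ with $F(0)=0$, and $A$ is nondecreasing. By (7), $A(3)\ge0.7$.

*Step 3: integration.* Consider an interval $[r_1,r_2]$ on which $\alpha\le A\le2\alpha$. The second bound in (8) shows that its part with $r\ge r_2/2$ contributes at most $\sqrt{12}\log2/\alpha$ to $\int w$.

If $r_1<r_2/2$, convexity gives
$$F'(r_1)\ge\alpha,\qquad F'(r_2/2)\le\frac{F(r_2)-F(r_2/2)}{r_2/2}\le3\alpha .$$
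By the first bound in (8), the remaining part contributes at most $54\pi/\alpha$. The whole interval thus contributes at most $173/\alpha$.

Summing over $\alpha=2^lA(3)$, $l\ge0$, gives $\int_3^{\kappa-1}w\le346/0.7<496$. With $s^2=1+r$ we have $ds\le dr/(2\sqrt r)$. Therefore $\int_1^Sds/\varrho(s^2)\le1+248$. ∎

*Remark 2.* Theorems 1 and 2 play the roles of the two directions of Kraft's inequality. Up to constants, $\int ds/\phi\lesssim1$ is the only constraint on a regular profile. For example, a constant multiple of $s(1+\log s)^2$ is attainable uniformly in $S$, while no constant multiple of $s(1+\log s)$ is.

### C. Arbitrary algorithms

**Lemma 5.** *For every fixed $n$,*
$$\liminf_{d\to\infty}\mathcal R_{n,d}\ge\inf_K\int_1^S\Big(\tau^2V_K(s^2)+r_0^2\|b_K(s^2)\|^2\Big)p(s)\,ds, \tag{9}$$
*where $K$ ranges over strictly lower triangular matrices.*

*Proof.* Fix any sequence of algorithms, one for each dimension.

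*Step 1: the noise.* Given the past, the $B$ residuals in round $k$ are independent $N(0,t_k^2)$ variables, with $t_k^2=\sigma^2+\|e_k\|_R^2$. Each covariate is $Re_k/t_k^2$ times its residual, plus an independent $N(0,R-Re_ke_k^TR/t_k^2)$ vector.

Let $v_k=R^{1/2}e_k/\|e_k\|_R$. That independent vector has the law of $R^{1/2}(I-(1-\sigma/t_k)v_kv_k^T)\zeta$, with $\zeta$ standard Gaussian. We may therefore generate the gradients as
$$g_k=\chi_kRe_k+\sqrt{\frac{\chi_k}B}\Big(t_kR^{1/2}\zeta_k-\frac{t_k-\sigma}{\|e_k\|_R}(v_k^T\zeta_k)Re_k\Big).$$
Here the $\zeta_k\sim N(0,I)$ and $B\chi_k\sim\chi_B^2$ are all independent, and the last term is omitted if $e_k=0$.

We have $0\le t_k-\sigma\le\|e_k\|_R$ and $v_k^T\zeta_k\sim N(0,1)$. Consequently,
$$g_k=\alpha_k\Big(Re_k+\theta_k\frac{\tau}{\sqrt d}R^{1/2}\zeta_k\Big), \tag{10}$$
with scalars $\alpha_k=1+o_P(1)$ and $\theta_k\ge1-o_P(1)$.

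*Step 2: the queries.* Take $R=\Lambda$ and $\omega^*=r_0\zeta_0/\|\zeta_0\|$, with $\zeta_0$ an independent standard Gaussian vector. Let $O$ be an independent Haar orthogonal matrix. Feed $Og_k$ to the algorithm and map its queries back by $O^T$. This reproduces its cost on the instance $(O\Lambda O^T,O\omega^*)$, so the expected cost is at most its worst-case cost.

Reveal $O$ only as needed. Given its values on the subspace $\mathcal S$ explored so far, its restriction to $\mathcal S^\perp$ is a uniform isometry onto $(O\mathcal S)^\perp$. Each new gradient is added to $\mathcal S$.

Each new query is mapped to a vector of $\mathcal S$ plus a multiple of a uniform unit vector of $\mathcal S^\perp$. Generate that unit vector by projecting and normalizing a fresh Gaussian vector $\zeta'_k$, and add it to $\mathcal S$. By induction, for $d>2n$,
$$u_k=-\sum_{j<k}K_{kj}\,g_j/\alpha_j+\sum_{j\le k}L_{kj}\,\zeta_j' , \tag{11}$$
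on the event that all $\alpha_j$ are nonzero, whose probability tends to one. The coefficients are random and may be unbounded. The vectors $\zeta_0,\dots,\zeta_n,\zeta_1',\dots,\zeta_n'$ are independent standard Gaussians.

*Step 3: a bound uniform in the coefficients.* Solving (10) and (11) in each eigen-direction writes $R^{1/2}e_k$ as a sum of terms $P_{k,\zeta}(R^{1/2})\zeta/\sqrt d$, one for each of these $2n+1$ vectors. Each $P_{k,\zeta}$ is a polynomial of degree at most $2n$. In particular,
$$P_{k,\zeta_0}(s)=-\frac{r_0\sqrt d}{\|\zeta_0\|}\,s\,[b_K(s^2)]_k,\qquad P_{k,\zeta_j}(s)=-\tau\theta_j\,[s^2K(I+s^2K)^{-1}]_{kj}\quad(j\ge1).$$

The Gram matrix of the vectors $R^{l/2}\zeta/\sqrt d$, $0\le l\le2n$, has fixed size, and its entries have variance $O(1/d)$. It converges in probability to a block diagonal matrix whose blocks are $(\int s^{l+l'}p)_{l,l'}$. These blocks are positive definite because $p$ is a density.

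Hence, simultaneously for all values of the coefficients,
$$\sum_k\|e_k\|_R^2\ge(1-o_P(1))\sum_{k,\zeta}\int P_{k,\zeta}(s)^2p(s)\,ds .$$
Drop the terms belonging to the $\zeta'_j$. Use $s\ge1$, $\theta_j\ge1-o_P(1)$ and $\|\zeta_0\|^2/d\to1$. The cost is then at least $1-o_P(1)$ times the right side of (9). Since the cost is nonnegative, the bound passes to expectations. ∎

**Theorem 3.** *In the model of Section II, let $S\ge2$ and let $p$ be $D$-regular. Then*
$$\frac{\mathcal L(p)}{250}\le\underline\rho\le\overline\rho\le140\sqrt D\,\mathcal L(p).$$
*SGD-FA attains the upper bound. The lower bound requires only $\inf_{[1,S]}p>0$.*

*Proof.* The function $\phi=\sqrt{\mathcal L(p)/p}$ is $\sqrt D$-regular. It satisfies $\int ds/\phi=1$ and $\int\phi p=\mathcal L(p)$. Theorem 1 and Lemma 1 give the upper bound.

For the lower bound, note that regularity implies $\inf p>0$. It suffices to consider matrices $K$ for which the integral in (9) is at most $\tau^2\mathcal L(p)\log n$. For these,
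$$\int_1^\kappa\big(V_K+\|b_K\|^2\big)\,d\lambda\le M\log n,$$
with $M$ independent of $n$ and $K$.

Every subinterval of $[1,\kappa]$ of length $1/\log n$ thus contains a point where $V_K+\|b_K\|^2\le M\log^2n$. Lemma 3 applied at such points gives $b_*\le Me^{1+M}\log^2n$. Hence $\ell\ge\log n-O(\log\log n)$.

By Cauchy–Schwarz and Theorem 2,
$$\mathcal L(p)\le\int_1^S\frac{ds}{V_K(s^2)}\int_1^SV_K(s^2)p(s)\,ds\le\frac{250}\ell\int_1^SV_K(s^2)p(s)\,ds .$$
Lemma 5 completes the proof. ∎

*Remark 3.* The proof gives an explicit design rule. For $j\ge1$, the average with exponent $2^{j+1}$ receives weight proportional to $2^{-j}\int_{I_j}\sqrt p$. The linearly weighted average of [1] receives the remaining weight.

### D. The case of a Marchenko–Pastur spectrum

**Theorem 4.** *In the model of Section II, suppose the limiting eigenvalue density is proportional to $\sqrt{(\kappa-\lambda)(\lambda-1)}/\lambda$ on $[1,\kappa]$. Put $m=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then*
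$$\underline\rho=\overline\rho=\frac1{1-m^2}=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}.$$
*This value is attained by SGD-FA with one average and*
$$q_0=1,\qquad\beta_0=m^2,\qquad\beta_*=1-m^2,\qquad c=(1+m)^{-2}.$$

*Proof.* Put $\epsilon=1-m^2$. Multiply the eigenvalues by $(1-m)^2$, and divide $K$ and $c$ by the same factor. This leaves $b_K$, $V_K$ and $\rho_C$ unchanged. We can now write
$$\lambda=|h|^2,\qquad h=1-mw,\qquad w=e^{i\varphi}.$$

Let $d\nu=\frac2\pi\sin^2\varphi\,d\varphi$ on $[0,\pi]$, and let $\langle\cdot\rangle$ denote the uniform mean over $|w|=1$. The Chebyshev polynomials of the second kind, $U_j=U_j(\cos\varphi)$, are orthonormal for $\nu$. They satisfy $\sum_jU_jx^j=(1-2x\cos\varphi+x^2)^{-1}$. Taking $x=m$ shows $\int d\nu/\lambda=1$, so the limiting eigenvalue law is $d\nu/\lambda$.

The three-term recurrence gives
$$\int\lambda\,U_jU_l\,d\nu=(1+m^2)\mathbb 1_{j=l}-m\mathbb 1_{|j-l|=1}=\big\langle|h|^2w^j\bar w^l\big\rangle. \tag{12}$$

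*Lower bound.* Given $K$, inversion of a formal power series yields a strictly lower triangular $Z$ with
$$K=Z(I-Z)^{-1}(I-m^2Z)^{-1}.$$
Put $K'=Z(I-Z)^{-1}$ and $c_j=(mZ)^j(I-Z)\mathbf 1$. Direct substitution gives the finite expansions
$$
\begin{aligned}
K(I+\lambda K)^{-1}&=Z\sum_jU_j\,(mZ)^j, & b_K(\lambda)&=\sum_jU_j\,(c_j-mc_{j+1}),\\
K'(I+hK')^{-1}&=Z\sum_jw^j(mZ)^j, & b_{K'}(h)&=\sum_jw^jc_j .
\end{aligned}
$$
By (12), orthonormality and the triangle inequality,
$$\int V_K\,\frac{d\nu}\lambda=\langle V_{K'}(h)\rangle,\qquad\int\|b_K\|^2d\nu\ge(1-m)^2\big\langle\|b_{K'}(h)\|^2\big\rangle. \tag{13}$$

The points $z=m\bar wh=m\bar w-m^2$ trace a circle enclosing $0$. Its Poisson kernel at $0$ is $\epsilon/|h|^2$, and $|z/h-1|^2=|h|^2$. Subharmonicity and Lemma 3 give
$$\log n=\log\|b_{K'}(0)\|^2\le\Big\langle\frac\epsilon{|h|^2}\log\|b_{K'}(h)\|^2\Big\rangle+1+\epsilon\,\langle V_{K'}(h)\rangle .$$
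Apply Jensen's inequality to the first term. Using (13), $\epsilon/|h|^2\le2/(1-m)$ and $\lambda\le4$, we obtain
$$\epsilon\int V_K\frac{d\nu}\lambda\ge\log n-1-\log\Big(\frac8{(1-m)^3}\int\|b_K\|^2\frac{d\nu}\lambda\Big).$$

Either the initial-error term in (9) already exceeds $\tau^2\epsilon^{-1}\log n$, or the last logarithm is $O(\log\log n)$. In both cases Lemma 5 gives $\underline\rho\ge1/\epsilon$.

*Upper bound.* After rescaling, $c=\epsilon^{-2}$. With the scalar function $Z(z)=1/(1+\epsilon z)$,
$$C(z)=\frac{1+\epsilon z}{\epsilon^2z(1+z)}=\frac{Z}{(1-Z)(1-m^2Z)},\qquad 1+\lambda C=\frac{(1-mwZ)(1-m\bar wZ)}{(1-Z)(1-m^2Z)} .$$
On $\operatorname{Re}z\ge-1/2$ we have $|mZ|\le2m/(1+m^2)<1$, so the method is stable.

The expansions above converge for this scalar $Z$, and (12) gives
$$\int\rho_C\,\frac{d\nu}\lambda=\Big\langle\frac1{2\pi}\int_{\mathbb R}\frac{|h|^2\,dt}{|h+\epsilon(-\frac12+it)|^2}\Big\rangle=\Big\langle\frac{|h|^2}{\epsilon\,(2\operatorname{Re}h-\epsilon)}\Big\rangle=\frac1\epsilon .$$
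The last equality holds because $2\operatorname{Re}h-\epsilon=|h|^2$. Lemma 1 completes the proof. ∎

## V. Examples

Consider eigenvalues $\lambda_i\propto i^{-a}$, with the index range truncated so that the condition number is $\kappa\ge4$. Then $p(s)\propto s^{-1-2/a}$ on $[1,S]$. This density is $4^{1+2/a}$-regular, so Theorem 3 applies with constants depending only on $a$.

For comparison, plain SGD ($\beta_*=1$) has the classical profile $c^2\lambda^2/(2c\lambda-1)$. It is at least $\lambda/4$ for every stable $c$, and at most $\lambda$ for $c=1$. Its best spectral average therefore has order $\int s^2p$. Evaluating the two integrals gives the following orders as $\kappa$ grows.

| Spectrum | Optimal ratio, attained by SGD-FA | SGD with steps $c/k$ |
|---|---|---|
| Power law, $0<a<1$ | $1$ | $1$ |
| Power law, $a=1$ | $1$ | $\log\kappa$ |
| Power law, $1<a<2$ | $1$ | $\kappa^{1-1/a}$ |
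| Power law, $a=2$ | $\log^2\kappa$ | $\kappa^{1/2}$ |
| Power law, $a>2$ | $\kappa^{1/2-1/a}$ | $\kappa^{1-1/a}$ |
| Uniform $p$ | $\kappa^{1/2}$ | $\kappa$ |

For $1<a<2$, feeding back the averages removes a polynomial loss entirely. For $a\ge2$, no algorithm in the model keeps its query points within a $\kappa$-independent factor of the ERM.

## VI. Conclusion

We studied the ratio to the ERM for the points that a stochastic gradient method actually queries. In high-dimensional Gaussian least squares with mini-batch gradient feedback and a regular spectral density, the optimal ratio has order $(\int\sqrt p)^2$. A conservation law limits the total efficiency available across curvatures, and fed-back weighted averages distribute it optimally up to a constant factor. For Marchenko–Pastur spectra, one average is exactly optimal.

Three questions remain open. The first is the exact constant for a general density. The second is the corresponding law for spectra with gaps or atoms. The third is how fast the horizon may grow with the dimension before the lower bounds cease to hold.
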